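# A Short Consistency Proof for Learning Globally Smooth Functions on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothest predictor that fits data on a manifold solves a nonconvex problem with one constraint at every point. The main result of Cerviño, Chamon, Haeffele, Vidal and Ribeiro states that the value of this problem is estimated by its empirical Lagrangian dual. This note proves that result from two elementary lemmas. The first reads multipliers off a least-squares residual, and the second moves the optimal multiplier onto the samples by a cubature rule with nonnegative weights. The argument also shows that one of the three error terms can be deleted for large samples. Examples show what the constants must depend on and why the existence of a dual solution, which the original statement assumes, matters.

## 1 Introduction

A small Lipschitz constant is useful in learning because it limits how a predictor responds to every perturbation of its input. When inputs lie on a manifold, it is natural to measure this constant along the manifold. Cerviño et al. [1] minimize it subject to a bound on the expected loss. Their central guarantee [1, Proposition 1] compares the optimal value with that of a dual problem built from $N$ samples.

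There are two obstacles. The hypothesis class is not convex, so there may be a duality gap. Also, the gradient constraint is imposed almost everywhere but observed at only $N$ points. The proof in [1] uses two auxiliary functional programs, strong duality for semi-infinite programs, Danskin's theorem, transfers of multipliers in both directions, and Talagrand's contraction lemma.

None of these is needed. In particular, the samples do not have to be weighted by the values of the optimal multiplier. The empirical dual maximizes over all weights, so we may choose weights that reproduce the integrals we need. The gradient term then has no sampling fluctuation to estimate. The contributions are:

- **(C1)** We prove [1, Proposition 1] in a self-contained way (Section 3.1 and Appendix A).
- **(C2)** We show that its last error term can be dropped once $N$ exceeds a constant times $\log(1/\delta)$ (Section 3.1).
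- **(C3)** We give the bound that remains when the statistical dual has no solution, and show that the original bound can then fail (Sections 3.2 and 4).

The other two propositions in the body of [1], on the recovered predictor and on point-cloud Laplacians, are separate statements and are not treated here.

### Related Work

This note draws on constrained learning and on randomized cubature. In constrained learning, comparing a class with its convex hull follows Chamon et al. [2], on which [1] builds. The closest later work is that of Boero et al. [3] on general pointwise constraints. They observe that it suffices to find one sample-dependent multiplier that imitates the optimal one, and we use the same reduction. They obtain that multiplier by evaluating the optimal one at the samples. Their Theorem 1 assumes that the optimal multiplier is bounded and that the constraint functions converge uniformly. Neither is among the hypotheses of [1], and we assume neither. They also give an example with no distribution-free rate. Gaps between sampled and robust programs are studied in scenario optimization as well [4].

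In cubature, Hayakawa [5] proved that the mean of a random vector almost surely lies in the convex hull of finitely many independent copies. The second half of Lemma 2 is this fact under a change of measure, and we prove it in full. Amplifying its probability with independent blocks appears in [6]. Obtaining multipliers from a quadratic penalty, as in Lemma 1, is a classical device; see McShane [7].

## 2 Minimizing Manifold Lipschitz Constants

We use the setting of [1]. Pairs $(x,y)$ are drawn from a distribution $p$ on $\mathcal M\times\mathbb R$, where $\mathcal M$ is a compact Riemannian manifold and $x$ has law $p(x)\,dV(x)$. For a function $u$ on $\mathcal M$, write $\mathbb E[u]=\int u\,p\,dV$. Given a nonnegative loss $\ell$ and independent samples $(x_n,y_n)$, set

$$
J(f)=\mathbb E[\ell(f(x),y)],\qquad 
\hat J(f)=\frac1N\sum_{n=1}^N\ell(f(x_n),y_n),\qquad 
g_f(z)=\|\nabla_{\mathcal M}f(z)\|^2 .
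$$

The hypothesis class is $\mathcal H=\{f_\theta:\theta\in\Theta\}$, with $\Theta$ compact. The learning problem is

$$
P^\star=\min_{f\in\mathcal H,\ \rho\ge0}\ \rho
\qquad\text{subject to}\qquad J(f)\le\epsilon,\quad g_f\le\rho\ \ p\text{-a.e.}
\tag{1}
$$

We take $\theta\mapsto f_\theta$ to be continuous into $C^1(\mathcal M)$, normed by $\|f\|_{C^1}=\max(\|f\|_\infty,\|\nabla_{\mathcal M}f\|_\infty)$. This convention is implicit in [1], where gradient bounds are deduced from the compactness of $\Theta$ and $\mathcal M$. Thus $\mathcal H$ is a compact subset of a Banach space, and so is its closed convex hull $\bar{\mathcal H}$.

Let $R=\max_{f\in\mathcal H}\|\nabla_{\mathcal M}f\|_\infty$. The map $f\mapsto g_f(z)$ is convex, and for $f,h\in\bar{\mathcal H}$,

$$
0\le g_f\le R^2,\qquad |g_f-g_h|\le 2R\,\|f-h\|_{C^1}.
\tag{2}
$$

## 3 Learning in the Empirical Dual Domain

The statistical dual of (1) ranges over numbers $\mu\ge0$ and functions $\lambda\ge0$ with $\mathbb E[\lambda]=1$:

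$$
D^\star=\sup_{\mu,\lambda}\ \min_{f\in\mathcal H}\ \Big\{\mu\,(J(f)-\epsilon)+\mathbb E[\lambda g_f]\Big\}.
\tag{3}
$$

The empirical dual ranges over $\hat\mu\ge0$ and vectors $\hat\lambda\ge0$ with $\frac1N\sum_n\hat\lambda_n=1$:

$$
\hat D^\star=\sup_{\hat\mu,\hat\lambda}\ \min_{f\in\mathcal H}\ \Big\{\hat\mu\,(\hat J(f)-\epsilon)+\frac1N\sum_{n=1}^N\hat\lambda_n\,g_f(x_n)\Big\}.
\tag{4}
$$

The inner minima are attained by compactness.

### 3.1 Consistency of the empirical dual value

The hypotheses are those of [1].

**Assumption 1.** On the range of the predictors in $\bar{\mathcal H}$, each $\ell(\cdot,y)$ is convex, $M$-Lipschitz and at most $B$.

**Assumption 2.** For a given $\nu\ge0$, every $\varphi\in\bar{\mathcal H}$ has some $f\in\mathcal H$ with $\|\varphi-f\|_{C^1}\le\nu$.

**Assumption 3.** All $f,h\in\mathcal H$ satisfy $\|\nabla_{\mathcal M}f-\nabla_{\mathcal M}h\|\le G\,|f-h|$ on $\mathcal M$.

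**Assumption 4.** There are nonnegative $\zeta(N,\delta)$ and $\hat\zeta(N,\delta)$, nonincreasing in $N$, such that each of the following has probability at least $1-\delta$:

$$
\sup_{f\in\mathcal H}|J(f)-\hat J(f)|\le\zeta(N,\delta),\qquad
\sup_{f\in\mathcal H}\Big|\mathbb E[f]-\frac1N\sum_{n=1}^N f(x_n)\Big|\le\hat\zeta(N,\delta).
$$

**Assumption 5.** The slack $\sigma=\epsilon-\min_{f\in\mathcal H}J(f)$ satisfies $\sigma>M\nu$.

In [1], Assumption 2 is worded for every $\nu>0$, but $\nu$ is then used as a fixed tolerance. By compactness the first reading is the case $\nu=0$, so both are covered here.

**Proposition 1.** *Let Assumptions 1–5 hold and let $(\mu^\star,\lambda^\star)$ solve (3). There are finite constants $m$ and $K$, independent of $N$, $\delta$ and $\nu$, with the following property. For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-5\delta$, every solution $(\hat\mu^\star,\hat\lambda^\star)$ of (4) satisfies*

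$$
|P^\star-\hat D^\star|\ \le\ \Big(4R+\frac{MR^2}{\sigma}\Big)\nu\ +\ \min(\Delta,C)\,\zeta(N,\delta)\ +\ K\,\hat\zeta(N,\delta),
\tag{5}
$$

*where $\Delta=\max(\mu^\star,\hat\mu^\star)$ and $C=2R^2/\sigma$. On the same event, $\Delta\le C$ if $\zeta(N,\delta)\le\sigma/2$, and the last term of (5) can be omitted if $N\ge m\log(1/\delta)$.*

Inequality (5) implies the bound $\mathcal O(\nu)+(1+\Delta)\zeta+\mathcal O(\hat\zeta)$ of [1, Proposition 1], with the same probability. That proposition likewise starts from solutions of both dual problems. It also asserts that the empirical Lagrangian has a minimizer, which was noted after (4). The constants $m$ and $K$ depend on the problem instance. Example 2 shows that this is unavoidable.

**Remark 1 (Bounded multipliers).** The clause $\Delta\le C$ appears in [1] with no condition on $N$. As a statement about every solution it needs one. Take $\mathcal H=\{0\}$, $\ell(u,y)=|u-y|$, $y$ Bernoulli with mean $1/4$, $\epsilon=1/2$ and $N=2$. With probability $3/8$ we have $\hat J(0)=\epsilon$, and then every $\hat\mu\ge0$ is optimal. The error bound loses nothing, since the coefficient of $\zeta$ in (5) is at most $C$ for every $N$.

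### 3.2 From Densities to Measures

The supremum in (3) need not be attained, because the best weights may concentrate on a null set. The error is then governed by how well the samples cover the support. Define

$$
r_N=\sup_{z\in\operatorname{supp}p(x)}\ \min_{n\le N}d_{\mathcal M}(z,x_n),\qquad
\omega(r)=\sup_{f\in\mathcal H}\ \sup_{d_{\mathcal M}(z,z')\le r}|g_f(z)-g_f(z')| .
$$

By compactness, $\omega(r_N)\to0$ almost surely.

**Proposition 2.** *Let Assumptions 1, 2, 4 and 5 hold. With probability at least $1-\delta$, if (4) has a solution then*

$$
|P^\star-\hat D^\star|\le\Big(2R+\frac{MR^2}{\sigma}\Big)\nu+C\,\zeta(N,\delta)+\omega(r_N).
$$

**Remark 2 (Singular multipliers).** One could instead let the multiplier in (3) be any probability measure on the support of $p(x)$. Proposition 1 then still holds for each fixed $\nu>0$, with $m$ and $K$ depending on $\nu$ (Appendix B). By Example 1, that dependence cannot be removed.

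## 4 Examples

In both examples $x$ is uniform, $\mathcal H=\{f\}$, $\ell=0$ and $\epsilon=1$. Assumptions 1–5 hold for every $\nu\ge0$ with $M=G=\zeta=0$. Hoeffding's inequality allows $\hat\zeta=\|f\|_\infty\sqrt{2\log(2/\delta)/N}$. Moreover,

$$
P^\star=\max_{z\in\mathcal M} g_f(z),\qquad \hat D^\star=\max_{n\le N}g_f(x_n).
$$

Fix $\delta<1/10$.

**Example 1 (A dual solution is needed).** On the flat torus $(\mathbb R/2\pi\mathbb Z)^5$, let $f(z)=\sum_i\sin z_i$. Then $P^\star-g_f(z)=\sum_i\sin^2z_i$. This vanishes only on a finite set, so (3) has no solution. For a uniform angle $\alpha$ we have $\Pr(|\sin\alpha|\le s)\le s$, and a union bound gives

$$
\Pr(P^\star-\hat D^\star\le t)\le N t^{5/2}.
$$

The gap therefore exceeds $(2N)^{-2/5}$ with probability at least $1/2$. Since $\hat\zeta=\mathcal O(N^{-1/2})$, no bound of the form (5) holds at $\nu=0$.

**Example 2 (The constant depends on the instance).** Let $b$ be smooth and supported in $[-1,1]$, with $|b|,|b'|\le1$ and $b'=1$ near $0$. On the circle $[-\pi,\pi)$, let $f(z)=\tau\,b(z/\tau)$ with $0<\tau<1$. Then $P^\star=R=1$, and (3) is solved by $\mu=0$ and any density carried by $\{f'=1\}$.

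With probability at least $1-N\tau/\pi$, all samples miss the support of $f$ and the gap equals $1$. For fixed $N$, however, $\hat\zeta\to0$ as $\tau\to0$. So $K$ cannot be bounded in terms of $M,B,G,R,\sigma$ alone, and neither can $m$. In particular, the coefficient $2RG$ that the appendix of [1] obtains for $\hat\zeta$ is not valid, although the $\mathcal O(\hat\zeta)$ in its statement is.

## 5 Conclusion

The consistency bound of [1] follows from a least-squares argument for the duality gap and a choice of cubature weights for the sampling gap. When the statistical dual has a solution and the sample is large, only the approximation error of the class and the estimation error of the loss remain in the bound.

## A Proof of Proposition 1

Fix $\tilde f\in\mathcal H$ with $J(\tilde f)=\epsilon-\sigma$. Taking $\mu=0$ in (3) gives $D^\star\ge0$, and taking $f=\tilde f$ gives $D^\star\le R^2$.

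**Lemma 1 (Duality gap).** $P^\star\le D^\star+(2R+MR^2/\sigma)\,\nu$.

*Proof.* Work in the Hilbert space $\mathbb R\times L^2(p)$, ordered pointwise, and put

$$
c(f)=\big(J(f)-\epsilon,\ g_f-D^\star\big).
$$

Let $\varphi$ minimize the norm of the positive part $c(\varphi)_+$ over the compact set $\bar{\mathcal H}$. Write $v=c(\varphi)_+=(a,u)$. For $f\in\mathcal H$ and $0<s\le1$, convexity gives

$$
c\big((1-s)\varphi+sf\big)\le v+s\,(c(f)-v).
$$

By minimality, $\|v\|^2\le\|v+s(c(f)-v)\|^2$. Expanding and letting $s\to0$ yields $\langle v,c(f)\rangle\ge\|v\|^2$, that is,

$$
a\,(J(f)-\epsilon)+\mathbb E[u\,g_f]\ \ge\ D^\star\,\mathbb E[u]+\|v\|^2\qquad\text{for all } f\in\mathcal H .
$$

If $u\ne0$, the multipliers $(a,u)/\mathbb E[u]$ would have value greater than $D^\star$ in (3). Hence $u=0$. Taking $f=\tilde f$ now gives $-a\sigma\ge a^2$, so $a=0$. Thus $J(\varphi)\le\epsilon$ and $g_\varphi\le D^\star$ a.e.

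Let $t=M\nu/\sigma<1$ and $\psi=(1-t)\varphi+t\tilde f$. By convexity, $J(\psi)\le\epsilon-M\nu$ and $g_\psi\le D^\star+tR^2$ a.e. Choose $f\in\mathcal H$ within $\nu$ of $\psi$. By Assumption 1 and (2), it is feasible for (1) with $\rho=D^\star+tR^2+2R\nu$. ∎

Call a list $z_1,\dots,z_n\in\mathcal M$ *representative* if there are weights $w_i\ge0$ with sum $1$ such that

$$
\Big|\sum_{i=1}^n w_i\,g_f(z_i)-\mathbb E[\lambda^\star g_f]\Big|\le2R\nu\qquad\text{for all } f\in\mathcal H .
\tag{6}
$$

Adding points preserves this property, since they can be given weight zero.

**Lemma 2 (Cubature).** *The probability that $x_1,\dots,x_n$ is representative tends to $1$ as $n\to\infty$.*

*Proof.* First, there is a finite-dimensional space $W\subset C(\mathcal M)$ such that every $g_f$, $f\in\mathcal H$, is uniformly within $R\nu$ of an element of $W$.

- If $\nu>0$, take the span of the $g_h$ for $h$ in a finite $\nu/2$-net of $\mathcal H$, and use (2).
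- If $\nu=0$, then $\mathcal H$ is convex, so the multiples of differences $f-h$ of its members form a vector space. By Assumption 3, the unit ball of this space in the supremum norm is equicontinuous. It is totally bounded by Arzelà–Ascoli, so the space is finite-dimensional. Hence the span of $\mathcal H$ has a finite basis $(e_i)$, and we let $W$ be spanned by the functions $\langle\nabla_{\mathcal M}e_i,\nabla_{\mathcal M}e_j\rangle$.

Let $T:\mathcal M\to\mathbb R^{\dim W}$ list a basis of $W$, with constants subtracted so that $\mathbb E[\lambda^\star T]=0$. It suffices to show that, almost surely, $0$ is a convex combination of finitely many of $T(x_1),T(x_2),\dots$. Such weights integrate $W$ exactly against $\lambda^\star p\,dV$, and so they satisfy (6).

Let $A$ be the support of the measure $\lambda^\star p\,dV$. Every nonempty relatively open subset of $A$ has positive mass under this measure, hence positive probability under $p$. So, almost surely, the samples that fall in $A$ are dense in $A$.

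Suppose this holds and $0\notin S=\operatorname{conv}\{T(x_i):x_i\in A\}$. Separating $0$ from $S$ inside the linear span of $S$ gives a vector $\xi$ whose inner product with the points of $S$ is nonnegative and not always zero. The continuous function $\xi\cdot T$ is then nonnegative on $A$ and positive at some point of $A$. Hence $\mathbb E[\lambda^\star\,\xi\cdot T]>0$, which contradicts $\mathbb E[\lambda^\star T]=0$. ∎

*Proof of Proposition 1.* Lowering $\nu$ only strengthens the claim, so take the least $\nu$ for which Assumption 2 holds. This value is determined by $\mathcal H$. Let $f^\star$ solve (1). We work on the event, of probability at least $1-\delta$, that $|J-\hat J|\le\zeta$ on $\mathcal H$ and $g_{f^\star}(x_n)\le P^\star$ for all $n$.

**Step 1: the two inequalities.** Substituting $f^\star$ in (4) at the optimal multipliers gives

$$
\hat D^\star\le P^\star+\hat\mu^\star\zeta .
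\tag{7}
$$

If the sample is representative with weights $w$, substitute the multipliers $(\mu^\star,Nw)$ in (4). This gives $\hat D^\star\ge D^\star-\mu^\star\zeta-2R\nu$, so by Lemma 1,

$$
P^\star-\hat D^\star\le(4R+MR^2/\sigma)\,\nu+\mu^\star\zeta .
\tag{8}
$$

**Step 2: the multipliers.** Both dual values are nonnegative. Substituting $\tilde f$ in (3) and (4) therefore gives $\mu^\star\sigma\le R^2$ and $\hat\mu^\star(\sigma-\zeta)\le R^2$. Hence $\Delta\le C$ when $\zeta\le\sigma/2$.

If (4) has a solution, some $f\in\mathcal H$ has $\hat J(f)\le\epsilon$, since otherwise its value would be infinite. So $P^\star$ and $\hat D^\star$ both lie in $[0,R^2]$, and $|P^\star-\hat D^\star|\le C\zeta$ when $\zeta>\sigma/2$. It therefore suffices to prove (5) with $\Delta$ in place of $\min(\Delta,C)$.

**Step 3: every sample size.** For large $N$, Lemma 2 and Step 1 already give the bound. It remains to make it uniform in $N$ and $\delta$.

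If $P^\star=0$, then (7) and $\hat D^\star\ge0$ suffice. Otherwise $\nabla_{\mathcal M}f^\star\ne0$ with positive probability. The regular points of a level set of $f^\star$ have volume zero, so $f^\star(x)$ is not almost surely constant. Put $Z_n=\frac1n\sum_{i\le n}f^\star(x_i)-\mathbb E[f^\star]$. The central limit theorem gives $\Pr(Z_n>0)\to1/2$. Using Lemma 2, fix $m$ and then $\eta>0$ such that

$$
\Pr(x_1,\dots,x_m\text{ is not representative})\le\tfrac14,\qquad \Pr(Z_m\ge\eta)\ge\tfrac14 .
$$

Let $k=\lfloor N/m\rfloor$, and split the sample sequence into independent blocks of length $m$.

- Suppose $4^{-k-1}\le\delta$, as is the case when $N\ge m\log(1/\delta)$. The probability that none of the first $k$ blocks is representative is at most $4^{-k}\le4\delta$. So (7) and (8) hold together with probability at least $1-5\delta$. This gives (5) without its last term.
- Suppose $4^{-k-1}>\delta$. Then $\Pr(Z_{(k+1)m}\ge\eta)\ge4^{-k-1}>\delta$, so Assumption 4 forces $\hat\zeta(N,\delta)\ge\hat\zeta((k+1)m,\delta)\ge\eta$. Hence $P^\star-\hat D^\star\le R^2\le(R^2/\eta)\,\hat\zeta(N,\delta)$. Together with (7), this gives (5) with $K=R^2/\eta$. ∎

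## B Proof of Proposition 2

Work on the event of probability at least $1-\delta$ used in Appendix A. Inequality (7) and the empirical half of Step 2 do not use a solution of (3). They give $\hat D^\star\le P^\star+C\zeta$.

Let $(\mu,\lambda)$ be any pair with nonnegative value in (3). Substituting $\tilde f$ shows that $\mu\le R^2/\sigma\le C$. Move the mass of $\lambda p\,dV$ at each point to the nearest sample, breaking ties by index. The resulting weights $w$ satisfy

$$
\Big|\sum_{n=1}^N w_n\,g_f(x_n)-\mathbb E[\lambda g_f]\Big|\le\omega(r_N)\qquad\text{for all } f\in\mathcal H .
$$

Substitute $(\mu,Nw)$ in (4) and take the supremum over $(\mu,\lambda)$. This gives $\hat D^\star\ge D^\star-C\zeta-\omega(r_N)$, and Lemma 1 completes the proof. ∎

The same weights can be built from any probability measure on the support of $p(x)$. Since $\omega(r_N)\to0$ almost surely, they prove Lemma 2 for such a measure when $\nu>0$. Allowing measures in (3) can only increase $D^\star$, so Lemma 1 remains true. Steps 1–3 of Appendix A, run with the given $\nu$, then prove the claim in Remark 2.
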